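# A Short Proof of the Asymptotic Optimality of the Synthetic Control Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Zhang, Wang and Zhang (2022) says that, when the pretreatment fit is imperfect, the synthetic control (SC) estimator predicts asymptotically as well as the best weighted average of control units. We give a short proof. One moment bound for the *square root* of the loss yields optimality in risk, in realized loss and in expected loss simultaneously. The only outside inputs are two classical covariance inequalities. The proof needs neither the uniform integrability nor the variance lower bounds assumed originally, and it covers divergent factors, for which the original argument fails. The theorem is false if its hypotheses are taken literally: three of them must be read in the stronger form that the original proof requires, and we give a counterexample for each.

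**Keywords:** Synthetic control; Asymptotic optimality; Root mean squared error; Factor model; Mixing

## 1 Introduction

The synthetic control method (SCM) of Abadie and Gardeazabal (2003) and Abadie et al. (2010) estimates a treated unit's counterfactual outcome by a weighted average of untreated units. The weights are fitted before the treatment and used after it. Since the fit is rarely exact, it matters how well these weights predict.

Ferman and Pinto (2021) find that an imperfect fit generally leaves the SC estimator biased, and Ferman (2021) gives conditions under which a growing donor pool removes the bias. Zhang, Wang and Zhang (2022), henceforth ZWZ, study the mean squared prediction error (MSPE) instead. Their main result, Theorem 2, says that the SC weight asymptotically attains the smallest MSPE of any admissible weight, in three senses. Their proof applies a central limit theorem for mixing sequences and then uses a lemma of Gao et al. (2019) for each of the first two conclusions. For the third, it adds two chains of ratio inequalities and a uniform integrability assumption.

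This paper makes three points. First, the proof becomes short once square roots are taken. With $J$ controls and $T$ periods, the root loss is uniformly within $O(JT^{-1/4})$ of the root risk in mean square, however large the factors are. The rate condition of ZWZ says exactly that this error is negligible relative to the best root risk. All three conclusions then follow from one line of inequalities.

Second, the shorter proof gives more. Uniform integrability becomes a consequence rather than an assumption, and the variance lower bounds are not needed. Divergent factors, which ZWZ allow but their argument does not handle, require no extra work. The rate for the weights, the version with an intercept and the model-free version each take a few more lines.

Finally, the theorem cannot be proved exactly as printed. Its proof in ZWZ requires:

- stability of the factors' second-moment *matrix*, whereas only traces are assumed stable;
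- *joint* mixing of the shocks, whereas each series is only assumed to mix on its own;
- under $\alpha$-mixing, moments that match the mixing rate, whereas only four are assumed.

We state these three hypotheses in the form that the proof requires. Section 4 shows that restoring any one of them to its printed form makes the conclusion false. For the third, we also determine the rate exponent under which four moments suffice.

Our ingredients have precedents. Comparing sample and population losses on the square-root scale is familiar from work on optimistic rates (Zhou et al., 2021). Controlling a signal–noise cross term through the rank of the signal appears in the SC analysis of Hirshberg (2021, Section 4.1). The entrywise bound on a Gram matrix is used by ZWZ, and earlier by Juditsky and Nemirovski (2000) and Greenshtein and Ritov (2004). The variance inequality we need under $\phi$-mixing is known (Utev, 1990); we prove it for completeness by a standard dyadic decomposition. Our contribution is the combination of these devices and the examples.

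In related work, Zhang, Zhang and Zhang (2024) and Zhang, Gong and Zhang (2026) state optimality results for distributional and mixed-frequency synthetic controls, under rate and stability conditions of the same form as those of ZWZ. Chen (2023) gives regret bounds in an online setting, which is a different criterion.

Section 2 sets up the model and Section 3 states the results. Section 4 gives the examples, and Section 5 concludes. Proofs are in the Appendix; Appendices A and C contain the whole proof of the main theorem.

## 2 Model framework

We use the setting of ZWZ. Unit $0$ is treated and units $1,\dots,J$ are controls. The pre- and posttreatment windows are $\mathcal T_0=\{-T_0+1,\dots,0\}$ and $\mathcal T_1=\{1,\dots,T_1\}$. Untreated outcomes follow

$$
y^N_{i,t}=\delta_t+c_i+\boldsymbol\theta_t^\top\mathbf Z_i+\boldsymbol\lambda_t^\top\boldsymbol\mu_i+\epsilon_{i,t}
=\delta_t+\mathbf f_t^\top\mathbf a_i+\epsilon_{i,t}. \tag{1}
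$$

Here $\mathbf Z_i$ contains $r$ observed covariates and $\boldsymbol\lambda_t$ contains $F$ latent factors. The stacked vectors $\mathbf f_t=(1,\boldsymbol\theta_t^\top,\boldsymbol\lambda_t^\top)^\top$ and $\mathbf a_i=(c_i,\mathbf Z_i^\top,\boldsymbol\mu_i^\top)^\top$ have fixed dimension $p=1+r+F$.

Weights range over the nonempty set

$$
\mathcal H=\Big\{\mathbf w\in[-C_{\rm L},C_{\rm U}]^J:\ \sum_{j=1}^Jw_j=1\Big\},
$$

where $C_{\rm L}$ and $C_{\rm U}$ are constants. Given $\mathbf w$, put $\mathbf v=(v_0,\dots,v_J)^\top=(1,-\mathbf w^\top)^\top$. The $v_i$ are bounded and sum to zero. The fitting criterion and the MSPE are

$$
L_0(\mathbf w)=\frac1{T_0}\Big\{\sum_{t\in\mathcal T_0}\Big(\sum_{i=0}^Jv_iy^N_{i,t}\Big)^2+\Big\|\sum_{i=0}^Jv_i\mathbf Z_i\Big\|^2\Big\},
\qquad
L_1(\mathbf w)=\frac1{T_1}\sum_{t\in\mathcal T_1}\Big(\sum_{i=0}^Jv_iy^N_{i,t}\Big)^2 .
$$

The SC weight $\widehat{\mathbf w}$ is any measurable minimizer of $L_0$ over $\mathcal H$. For $k=0,1$, define the risk $R_k(\mathbf w)=\mathbb EL_k(\mathbf w)$ and its minimum $\xi_k=\inf R_k$.

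Unmarked suprema and infima are over $\mathcal H$. Limits are taken as $T_0\to\infty$, and both $J$ and $T_1$ may depend on $T_0$. The letter $K$ denotes constants that do not depend on $J$, $T_0$ or $T_1$. For a random variable $X$, we write $\|X\|_s=(\mathbb E|X|^s)^{1/s}$.

## 3 Theoretical results

We refer to the numbered conditions of ZWZ as Z1, Z2, and so on. Theorems 1–3 correspond to the theorems with the same numbers in ZWZ.

### 3.1 Convergence of the root loss and of the SC weight

**Condition 1.** The quantities $\delta_t$, $\mathbf f_t$ and $\mathbf a_i$ are nonrandom. The shocks $\epsilon_{i,t}$ have mean zero and finite variance.

This is the sampling scheme of Z1. Let $\boldsymbol\Omega_k=T_k^{-1}\sum_{t\in\mathcal T_k}\mathbf f_t\mathbf f_t^\top$.

**Condition 2.** (i) $\|\mathbf a_i\|\le K$ for all $i$. (ii) $\boldsymbol\Omega_0-\boldsymbol\Omega_1=O(T_0^{-1/2})$.

Part (i) is the boundedness required by Z3 and Z4(ii). Part (ii) takes the place of Z2 and Z4(i). As printed, those conditions restrict only the traces of diagonal blocks of $\boldsymbol\Omega_0-\boldsymbol\Omega_1$. The last step of ZWZ's display (A.5) uses the whole matrix, and Example 1 shows that traces are not enough. We need no restriction on $\delta_t$.

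Let $\boldsymbol\Gamma_k$ be the matrix with entries $T_k^{-1}\sum_{t\in\mathcal T_k}\mathbb E\epsilon_{i,t}\epsilon_{j,t}$ for $0\le i,j\le J$.

**Condition 3.** $\sup|\mathbf v^\top(\boldsymbol\Gamma_0-\boldsymbol\Gamma_1)\mathbf v|=o(\xi_0)$.

This is Z5 in matrix notation.

For a given process, let $A$ range over events determined up to time $t$, and $B$ over events determined from time $t+h$ on. The mixing coefficient $\alpha(h)$ is the supremum of $|\Pr(A\cap B)-\Pr(A)\Pr(B)|$ over $t$, $A$ and $B$. The coefficient $\phi(h)$ is the corresponding supremum of $|\Pr(B\mid A)-\Pr(B)|$, with $\Pr(A)>0$.

**Condition 4.** $\mathbb E\epsilon_{i,t}^4\le K$ for all $i,t$. There are constants $\gamma>0$ and $q>2$ such that, for every pair $i,j$, the process $(\epsilon_{i,t},\epsilon_{j,t})_t$ satisfies one of the following:

(i) $\phi(h)\le Kh^{-\gamma}$;

(ii) $\alpha(h)\le Kh^{-q/(q-2)-\gamma}$, and both coordinates have absolute moments of order $2q$ at most $K$.

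This takes the place of Z7 and Z8(i). As printed, Z7 concerns one series at a time. ZWZ's derivation of (B.4) treats products of different series as mixing, uniformly over units, which calls for a joint condition (Example 2).

Case (i) allows any polynomial rate and so includes the rate in Z7. The moments in case (ii) are those needed to apply the central limit theorem at this mixing rate (Wooldridge and White, 1988) to products of two shocks. Four moments do not suffice in general (Example 3).

All our results follow from the next lemma.

**Lemma 1.** *(i) Under Conditions 1 and 4, for $k=0,1$,*

$$
\mathbb E\sup\big(\sqrt{L_k}-\sqrt{R_k}\big)^2\le KJ^2T_k^{-1/2}. \tag{2}
$$

*(ii) Under Conditions 1–3,*

$$
\sup\big(\sqrt{R_0}-\sqrt{R_1}\big)^2\le\sup|R_0-R_1|=O(J^2T_0^{-1/2})+o(\xi_0). \tag{3}
$$

The constant in (2) does not depend on the size of the factors or loadings. This is where the square root matters: the same bound for $\mathbb E\sup|L_k-R_k|$ is false (Example 4).

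Let $\mathbf w^{\rm opt}$ minimize $R_1$ over $\mathcal H$. Let $\widehat{\boldsymbol\Sigma}$ be the $J\times J$ matrix with entries $T_0^{-1}\sum_{t\in\mathcal T_0}y^N_{i,t}y^N_{j,t}$ for the controls, and let $\boldsymbol\Sigma=\mathbb E\widehat{\boldsymbol\Sigma}$.

**Theorem 1.** *Assume Conditions 1–3. Suppose that, for some constant $\kappa>0$, either (a) $\lambda_{\min}(\widehat{\boldsymbol\Sigma})\ge\kappa$ with probability tending to one, or (b) $\lambda_{\min}(\boldsymbol\Sigma)\ge\kappa$ and Condition 4 holds. Then*

$$
\|\widehat{\mathbf w}-\mathbf w^{\rm opt}\|=O_p\big(\xi_0^{1/2}+JT_0^{-1/4}\big).
$$

This implies the rate of ZWZ without their factor $T_0^\nu$, and $\mathbf w^{\rm opt}$ need not be interior. ZWZ assume eigenvalue bounds on $\boldsymbol\Sigma$ and pass to (a) in their (A.2). That passage needs a law of large numbers, which is why we state two alternatives.

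### 3.2 Asymptotic optimality of SC estimators

#### 3.2.1 Optimality without an intercept

The remaining assumption is Z9, which expresses imperfect fit.

**Condition 5.** $\xi_0^{-1}J^2T_0^{-1/2}\to0$.

**Theorem 2.** *Under Conditions 1–5, whether $T_1$ is fixed or divergent,*

$$
\frac{R_1(\widehat{\mathbf w})}{\inf R_1}\overset p\to1. \tag{4}
$$

*Suppose also that $T_1$ grows at the same rate as $T_0$, or more generally that*

$$
\xi_0^{-1}J^2T_1^{-1/2}\to0. \tag{5}
$$

*Then*

$$
\frac{L_1(\widehat{\mathbf w})}{\inf L_1}\overset p\to1
\qquad\text{and}\qquad
\frac{\mathbb EL_1(\widehat{\mathbf w})}{\inf R_1}\to1. \tag{6}
$$

These are the three conclusions of ZWZ, for the same weight set and under the same rate condition. They describe the growth of $T_1$ by the symbol $O(T_0)$ and explain below their theorem that they mean the same rate as $T_0$. We do not use the variance lower bounds Z8(ii)–(iii), or the uniform integrability that they assume for the last limit.

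If one keeps only four moments under $\alpha$-mixing, the rate condition has to change.

**Proposition 1.** *Delete the moments of order $2q$ from Condition 4(ii), and let $\beta=q/(4q-4)$. Theorem 2 remains true if the exponent $-1/2$ is replaced by $-\beta$ in Condition 5 and in (5). It becomes false if $\beta$ is replaced by any larger number.*

In particular, four moments suffice when $J$ is fixed and $\xi_0$ is bounded away from zero.

#### 3.2.2 Optimality with an intercept

Following ZWZ, define $L_k(\mathbf w,d)$ by subtracting $d$ from every outcome residual and every covariate residual in $L_k(\mathbf w)$. The intercept ranges over a fixed bounded set $\mathcal D$, as in Z10. Let $(\widehat{\mathbf w},\widehat d)$ minimize $L_0(\mathbf w,d)$.

**Theorem 3.** *Theorem 2 holds for $(\widehat{\mathbf w},\widehat d)$ when all infima, including the one defining $\xi_0$, are taken over $\mathcal H\times\mathcal D$.*

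The additional variance lower bounds Z11 are not needed.

### 3.3 The model-free setup

We now drop the factor model (1).

**Condition 6.** The $\mathbf Z_i$ are nonrandom and uniformly bounded, Condition 4 holds with $y^N_{i,t}$ in place of $\epsilon_{i,t}$, and $\sup|R_0-R_1|=O(J^2T_0^{-1/2})+o(\xi_0)$.

The last requirement is equivalent to Z16, because the covariate term of $R_0$ is $O(J^2/T_0)$.

**Theorem 4.** *Theorems 1 and 2 hold with Condition 6 in place of Conditions 1–4.*

This corresponds to Theorems 4 and 5 of ZWZ.

## 4 Examples

In every example $J=2$, $T_1=T_0=T$ and $\mathbf w=(w,1-w)^\top$ with $w\in[0,1]$. Terms of (1) that are not mentioned are zero.

### 4.1 Counterexamples to the printed hypotheses

Examples 1–3 satisfy all the conditions printed in ZWZ for (4), namely Z1–Z5 and Z7–Z9, and yet violate (4). Each fails just one of the three requirements listed in Section 1.

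**Example 1 (stable traces).** Let the shocks be i.i.d. standard normal. Take $\boldsymbol\mu_0=\mathbf 0$, $\boldsymbol\mu_1=(1,0)^\top$ and $\boldsymbol\mu_2=(0,1)^\top$. Let $\boldsymbol\lambda_t=(1,0)^\top$ before the treatment and $\boldsymbol\lambda_t=(0,1)^\top$ after it. Then $\boldsymbol\lambda_t^\top\boldsymbol\lambda_t$ is constant, so Z2 holds. However,

$$
R_0=1+2w^2+(1-w)^2,\qquad R_1=1+w^2+2(1-w)^2 .
$$

Both minima equal $5/3$. The law of large numbers gives $\widehat w\overset p\to1/3$, where $R_1=2$. The ratio in (4) tends to $6/5$.

**Example 2 (separate mixing).** Let $z_t$ be i.i.d. standard normal, and let $S$ be a single independent fair sign. Put

$$
(\epsilon_{0,t},\epsilon_{1,t},\epsilon_{2,t})=(2,S,-S)\,z_t .
$$

Each series is i.i.d. normal, so Z7 holds. Given $S$, each product $(\epsilon_{0,t}-\epsilon_{i,t})(\epsilon_{0,t}-\epsilon_{j,t})$ is $z_t^2$ times $1$, $3$ or $9$, which gives the variance bounds in Z8.

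The residual is $\{2-S(2w-1)\}z_t$. Hence $R_0=R_1=4+(2w-1)^2$, while $2\widehat w-1=S$ almost surely. The ratio in (4) equals $5/4$.

**Example 3 (four moments under $\alpha$-mixing).** Fix $q>2$, put $\tau=1-2/q$, and take $0<\eta<\tau$. Going backward from time $0$, cut time into blocks of lengths $\lceil n^\tau\rceil$, $n=1,2,\dots$. Let $\pi_n=n^{-1-\eta}/2$.

On block $n$, put $\sigma_t=\pi_n^{1/4}$. Let $\zeta_t$ be constant on that block, equal to $\pm\pi_n^{-1/4}$ with probability $\pi_n/2$ each and to zero otherwise. Different blocks are independent. With independent fair signs $z_t$, set

$$
\epsilon_{0,t}=0,\qquad \epsilon_{1,t}=\sigma_tz_t-\zeta_t,\qquad \epsilon_{2,t}=\zeta_t .
$$

After the treatment, use an independent mirror image of this process.

*Moments.* We have $\mathbb E\zeta_t^4=1$ and $\mathbb E\zeta_t^2=\sigma_t^2$. For $i,j\in\{1,2\}$, the conditional mean of $\epsilon_{i,t}\epsilon_{j,t}$ given the process $\zeta$ is $\pm\zeta_t^2$ plus a constant. The sum of these products therefore has variance at least $\operatorname{var}(\sum_t\zeta_t^2)\ge\sum_t\operatorname{var}(\zeta_t^2)\ge T/2$. Thus Z8 holds.

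*Mixing.* A past and a future at lag $h$ share at most one block, whose index satisfies $n^\tau>h$. Setting $\zeta$ to zero on that block makes them independent, and alters events only on a set of probability $\pi_n$. The vector of shocks thus has $\alpha(h)\le3h^{-(1+\eta)q/(q-2)}$, so Z7 holds, even jointly.

*Risk.* With $\bar\sigma^2=T^{-1}\sum_{t\in\mathcal T_0}\sigma_t^2$,

$$
R_0=R_1=\bar\sigma^2\{w^2+(1-2w)^2\},\qquad \xi_0=\bar\sigma^2/5 .
$$

A window meets $O(T^{1/(1+\tau)})$ blocks, so $\xi_0\ge K^{-1}T^{-(1+\eta)\beta}$, where $\beta=1/(2+2\tau)=q/(4q-4)$. Since $(1+\eta)\beta<1/2$, Z9 holds.

*Failure of (4).* By the Borel–Cantelli lemma, almost surely only finitely many $\zeta_t$ are nonzero. Therefore $TL_0=w^2T\bar\sigma^2+O(1)$ uniformly in $w$. As $T\bar\sigma^2\to\infty$, we get $\widehat w\to0$, and the ratio in (4) tends to $5$.

### 4.2 A divergent factor

**Example 4.** Let the shocks be i.i.d. standard normal, with $\mu_0=\mu_1=0$, $\mu_2=1$ and $\lambda_t=|t-\tfrac12|^{1/2}$. This is a symmetric version of the divergent factor that ZWZ discuss after Z2. Conditions 1–5 hold, with $\boldsymbol\Omega_0=\boldsymbol\Omega_1$ and $1\le\xi_0\le2$, so Theorem 2 applies. At $w=0$, however,

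$$
L_0-R_0=-\frac2T\sum_{t\in\mathcal T_0}\lambda_t(\epsilon_{0,t}-\epsilon_{2,t})+o_p(1),
$$

and the first term is exactly $\mathcal N(0,4)$. So the quantity $\xi_0^{-1}\sup|L_0-R_0|$ in ZWZ's bound (B.3) does not tend to zero. Their next display omits this factor–shock cross term.

## 5 Conclusion

On the square-root scale, the pretreatment loss approximates the posttreatment risk and loss uniformly and in mean square. Its minimizer therefore nearly minimizes both. This gives all three forms of asymptotic optimality, with or without an intercept or a factor model. The guarantee does depend on stable second moments and on joint weak dependence of the shocks, as the examples show.

## References

Abadie, A., Diamond, A. and Hainmueller, J. (2010). Synthetic control methods for comparative case studies: Estimating the effect of California's tobacco control program. *Journal of the American Statistical Association* 105, 493–505.

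Abadie, A. and Gardeazabal, J. (2003). The economic costs of conflict: A case study of the Basque Country. *American Economic Review* 93, 113–132.

Chen, J. (2023). Synthetic control as online linear regression. *Econometrica* 91, 465–491.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *Journal of the American Statistical Association* 116, 1764–1772.

Ferman, B. and Pinto, C. (2021). Synthetic controls with imperfect pretreatment fit. *Quantitative Economics* 12, 1197–1221.

Gao, Y., Zhang, X., Wang, S., Chong, T. T.-L. and Zou, G. (2019). Frequentist model averaging for threshold models. *Annals of the Institute of Statistical Mathematics* 71, 275–306.

Greenshtein, E. and Ritov, Y. (2004). Persistence in high-dimensional linear predictor selection and the virtue of overparametrization. *Bernoulli* 10, 971–988.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

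Hirshberg, D. A. (2021). Least squares with error in variables. arXiv:2104.08931.

Juditsky, A. and Nemirovski, A. (2000). Functional aggregation for nonparametric regression. *Annals of Statistics* 28, 681–712.

Utev, S. A. (1990). Central limit theorem for dependent random variables. In *Probability Theory and Mathematical Statistics* (Vilnius, 1989), Vol. II, 519–528.

Wooldridge, J. M. and White, H. (1988). Some invariance principles and central limit theorems for dependent heterogeneous processes. *Econometric Theory* 4, 210–230.

Zhang, L., Gong, S. and Zhang, X. (2026). Synthetic control method with mixed frequency data. arXiv:2605.12136.

Zhang, L., Zhang, X. and Zhang, X. (2024). Asymptotic properties of the distributional synthetic controls. arXiv:2405.00953.

Zhang, X., Wang, W. and Zhang, X. (2022). Asymptotic properties of the synthetic control method. arXiv:2211.12095.

Zhou, L., Koehler, F., Sutherland, D. J. and Srebro, N. (2021). Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression. arXiv:2112.04470.

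# Appendix

## A Proof of Lemma 1

We use the following standard variance inequality, proved at the end of this section. Under Condition 4, if $X_t$ is a function of $(\epsilon_{i,t},\epsilon_{j,t})$ for a fixed pair $i,j$, then

$$
\operatorname{var}\Big(\sum_tX_t\Big)\le K\sum_t\|X_t\|_s^2, \tag{7}
$$

where $s=2$ in case (i) and $s=q$ in case (ii).

Put $\mathbf b=\sum_iv_i\mathbf a_i$. Since $\sum_iv_i=0$, the term $\delta_t$ cancels, and the residual at time $t$ is $\mathbf f_t^\top\mathbf b+\sum_iv_i\epsilon_{i,t}$.

**Part (i).** Fix a window and drop the index $k$. Stack its residuals as $\mathbf m+\mathbf e$, where $\mathbf m$ is nonrandom, $\mathbf e=\sum_iv_i\boldsymbol\epsilon_i$, and $\boldsymbol\epsilon_i$ is the vector of unit $i$'s shocks. Before the treatment, the covariate residuals form $r$ extra coordinates of $\mathbf m$, in which every $\boldsymbol\epsilon_i$ is set to zero. Then

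$$
TL=\|\mathbf m+\mathbf e\|^2,\qquad TR=\|\mathbf m\|^2+\mathbb E\|\mathbf e\|^2 .
$$

The vector $\mathbf m$ is a linear function of $\mathbf b\in\mathbb R^p$, so it stays in one subspace of dimension at most $p$ as $\mathbf w$ varies. Let $\mathbf P$ be the orthogonal projection onto that subspace, so that $|\mathbf m^\top\mathbf e|\le\|\mathbf m\|\,\|\mathbf P\mathbf e\|$.

Compare both $TL$ and $TR$ with $Q=\|\mathbf m\|^2+\|\mathbf e\|^2$. The inequalities $|\sqrt x-\sqrt y|\le|x-y|/\sqrt y$ and $|\sqrt x-\sqrt y|\le|x-y|^{1/2}$ give

$$
\big|\sqrt{TL}-\sqrt Q\big|\le\frac{2|\mathbf m^\top\mathbf e|}{\sqrt Q}\le2\|\mathbf P\mathbf e\|,
\qquad
\big|\sqrt Q-\sqrt{TR}\big|\le\big|\|\mathbf e\|^2-\mathbb E\|\mathbf e\|^2\big|^{1/2},
$$

with $0/0$ read as $0$. Because the $v_i$ are bounded,

$$
T\sup\big(\sqrt L-\sqrt R\big)^2
\le KJ\sum_{i=0}^J\|\mathbf P\boldsymbol\epsilon_i\|^2
+K\sum_{i,j=0}^J\big|\boldsymbol\epsilon_i^\top\boldsymbol\epsilon_j-\mathbb E\boldsymbol\epsilon_i^\top\boldsymbol\epsilon_j\big|. \tag{8}
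$$

For a nonrandom unit vector $\mathbf u$, (7) with $X_t=u_t\epsilon_{i,t}$ gives $\mathbb E(\mathbf u^\top\boldsymbol\epsilon_i)^2\le K$. Summing over an orthonormal basis of the subspace yields $\mathbb E\|\mathbf P\boldsymbol\epsilon_i\|^2\le Kp$. With $X_t=\epsilon_{i,t}\epsilon_{j,t}$, (7) gives $\operatorname{var}(\boldsymbol\epsilon_i^\top\boldsymbol\epsilon_j)\le KT$. The right side of (8) thus has mean at most $KJ^2(1+\sqrt T)$, which proves (2).

**Part (ii).** The first inequality in (3) is again $(\sqrt x-\sqrt y)^2\le|x-y|$. For the rest, write

$$
R_0-R_1=\mathbf b^\top(\boldsymbol\Omega_0-\boldsymbol\Omega_1)\mathbf b
+\frac1{T_0}\Big\|\sum_iv_i\mathbf Z_i\Big\|^2
+\mathbf v^\top(\boldsymbol\Gamma_0-\boldsymbol\Gamma_1)\mathbf v .
$$

Since $\|\sum_iv_i\mathbf Z_i\|\le\|\mathbf b\|\le KJ$, the three terms are uniformly $O(J^2T_0^{-1/2})$, $O(J^2T_0^{-1})$ and $o(\xi_0)$. ∎

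**Proof of (7).** We use the covariance inequalities of Davydov and Ibragimov (Hall and Heyde, 1980, Corollary A.2 and Theorem A.6). If $U$ is determined up to time $t$ and $U'$ from time $t+h$ on, then, for any $q>2$,

$$
|\operatorname{cov}(U,U')|\le8\alpha(h)^{1-2/q}\|U\|_q\|U'\|_q,
\qquad
|\operatorname{cov}(U,U')|\le2\phi(h)^{1/2}\|U\|_2\|U'\|_2 .
$$

In case (ii), $\sum_h\alpha(h)^{1-2/q}\le K$. Expanding the variance and using $2xy\le x^2+y^2$ gives (7).

In case (i), center the $X_t$ and pad with zeros to a length that is a power of two. Level $l$ is the partition into dyadic blocks of length $2^l$. Let $V_l$ be the sum of the variances of the block sums at that level.

Assign each pair of times $t,t'$ with $|t-t'|\ge2$ to the highest level at which their blocks are neither equal nor adjacent. The parents of these two blocks are adjacent. Hence a block of level $l$ is paired with at most three others, each at distance at least $2^l$.

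Expand the variances in $V_n$ and group the covariances by these pairs of blocks. The terms with $|t-t'|\le1$ contribute at most $3V_0$, so

$$
V_n\le3V_0+6\sum_{l<n}\phi(2^l)^{1/2}V_l .
$$

By induction, $V_n\le3V_0\prod_{l<n}\{1+6\phi(2^l)^{1/2}\}$. The product is bounded because $\phi(2^l)\le K2^{-\gamma l}$. At the top level this is (7). ∎

## B Proof of Theorem 1

Let $\rho=\xi_0^{1/2}+JT_0^{-1/4}$. By (3), $R_0(\mathbf w^{\rm opt})\le\xi_0+2\sup|R_0-R_1|=O(\rho^2)$. Markov's inequality then gives $L_0(\widehat{\mathbf w})\le L_0(\mathbf w^{\rm opt})=O_p(\rho^2)$. In case (b), (2) also gives $R_0(\widehat{\mathbf w})=O_p(\rho^2)$.

For any $\mathbf w,\mathbf w'\in\mathcal H$ with difference $\mathbf u$, the triangle inequality yields

$$
(\mathbf u^\top\widehat{\boldsymbol\Sigma}\mathbf u)^{1/2}\le\sqrt{L_0(\mathbf w)}+\sqrt{L_0(\mathbf w')},
\qquad
(\mathbf u^\top\boldsymbol\Sigma\mathbf u)^{1/2}\le\sqrt{R_0(\mathbf w)}+\sqrt{R_0(\mathbf w')} .
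$$

Take $\mathbf w=\widehat{\mathbf w}$ and $\mathbf w'=\mathbf w^{\rm opt}$, and use the first inequality in case (a) and the second in case (b). ∎

## C Proof of Theorem 2

Let $G=R_1$; when (5) holds, we may also take $G=L_1$. Let $\Delta$ be the largest uniform distance between any two of the functions $\sqrt{L_0}$, $\sqrt{R_0}$ and $\sqrt G$. Lemma 1, the triangle inequality and the rate conditions give $\mathbb E\Delta^2=o(\xi_0)$. Since $\widehat{\mathbf w}$ minimizes $L_0$,

$$
\sqrt{\xi_0}-\Delta\ \le\ \inf\sqrt G\ \le\ \sqrt{G(\widehat{\mathbf w})}\ \le\ \inf\sqrt{L_0}+\Delta\ \le\ \sqrt{\xi_0}+2\Delta .
$$

So the square roots of $G(\widehat{\mathbf w})/\xi_0$ and $\inf G/\xi_0$ tend to $1$ in mean square. As $|x^2-1|\le(x-1)^2+2|x-1|$, it follows that

$$
\mathbb E\Big|\frac{G(\widehat{\mathbf w})}{\xi_0}-1\Big|\to0,
\qquad
\mathbb E\Big|\frac{\inf G}{\xi_0}-1\Big|\to0 .
$$

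After division by $\xi_0$, every numerator and denominator in (4) and (6) therefore tends to $1$, in probability for those that are random. This proves all three limits. ∎

## D Proofs of Proposition 1 and Theorems 3 and 4

**Proof of Proposition 1.** We bound the two terms of (8) for pairs in case (ii), using only four moments. Since $\alpha(h)\le K/h$, Davydov's inequality with exponent $4$ gives $|\operatorname{cov}(\epsilon_{i,t},\epsilon_{i,t'})|\le K(1+|t-t'|)^{-1/2}$. The covariance matrix of $\boldsymbol\epsilon_i$ thus has absolute row sums at most $K\sqrt T$, and $\mathbb E\|\mathbf P\boldsymbol\epsilon_i\|^2\le Kp\sqrt T$.

Next, $X_t=\epsilon_{i,t}\epsilon_{j,t}$ satisfies $\mathbb EX_t^2\le K$. Its truncation $X_t'=X_t1\{|X_t|\le M\}$ has $\|X_t'\|_q\le KM^{1-2/q}$ and $\mathbb E|X_t-X_t'|\le K/M$. The proof of (7) used no moments of the shocks, so (7) applies to $X_t'$. With $M=T^\beta$,

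$$
\mathbb E\Big|\sum_t(X_t-\mathbb EX_t)\Big|\le K\big(\sqrt T\,M^{1-2/q}+T/M\big)\le KT^{1-\beta}.
$$

As $\beta<1/2$, (2) holds with $T_k^{-\beta}$ in place of $T_k^{-1/2}$, and Appendix C applies unchanged. For any $\beta'>\beta$, Example 3 with $(1+\eta)\beta<\beta'$ satisfies the rate conditions with exponent $-\beta'$ and violates (4). ∎

**Proof of Theorem 3.** In the proof of Lemma 1(i), $\mathbf e$ is unchanged and $\mathbf m$ is linear in $(\mathbf b,d)$. The only change is that $\mathbf P$ has rank at most $p+1$.

In the proof of Lemma 1(ii), subtract $d$ from the first coordinate of $\mathbf b$ and from each covariate residual. Both vectors still have norm at most $KJ$. Thus (2) and (3) hold over $\mathcal H\times\mathcal D$, and Appendix C applies. ∎

**Proof of Theorem 4.** The covariate term cancels in $L_k-R_k$, so

$$
\sup\big(\sqrt{L_k}-\sqrt{R_k}\big)^2\le\sup|L_k-R_k|
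\le\frac K{T_k}\sum_{i,j=0}^J\Big|\sum_{t\in\mathcal T_k}\big(y^N_{i,t}y^N_{j,t}-\mathbb Ey^N_{i,t}y^N_{j,t}\big)\Big| .
$$

Applying (7) to the outcomes gives (2), and (3) follows from Condition 6. Appendices B and C use the model only through (2) and (3). ∎
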